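# RATES OF ASYMPTOTIC REGULARITY FOR THE MODIFIED MANN ITERATION AND ITS CYCLIC VERSION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic Mann scheme with growing powers for finitely many asymptotically nonexpansive mappings in a Hilbert space. We assume a common fixed point, summable asymptotic constants, and a control sequence bounded away from 0 and 1. For one mapping and a control sequence of oscillation at most $1/2$, for instance a constant one, we prove that $\max_{z\le n}\|x_n-T^zx_n\|=O(n^{-1/2})$, and this order is optimal. For a commuting family, with no restriction on the oscillation, we prove a uniform polynomial rate with a small explicit exponent. Without commutativity there is no rate: for two linear isometries and a constant control sequence, the residuals at the ends of the cycles can dominate any square-summable sequence.

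**Keywords:** asymptotically nonexpansive mapping, modified Mann iteration, cyclic algorithm, rate of asymptotic regularity, Hilbert space.

**Mathematics Subject Classification:** 47H09, 47H10, 47J26.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T\colon C\to C$ is called:

(1) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;

(2) *asymptotically nonexpansive* [6] if there are $r_n\ge0$ with $r_n\to0$ such that, for all $x,y\in C$ and $n\geq1$,
$$\|T^nx-T^ny\|\le(1+r_n)\|x-y\|;\tag{1.1}$$

(3) *$k$-strictly asymptotically pseudocontractive*, where $0\le k<1$, if (1.1) is replaced by
$$\|T^nx-T^ny\|^2\le(1+r_n)^2\|x-y\|^2+k\|(x-T^nx)-(y-T^ny)\|^2 .$$

Class (2) is the case $k=0$ of class (3). We put $T^0=I$ and $r_0=0$.

For a nonexpansive mapping, the speed at which Mann's iteration [9]
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n\tag{1.2}$$
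produces approximate fixed points is well understood. The following bound is due to Baillon and Bruck [2] for constant $\alpha_n$, and to Cominetti, Soto and Vaisman [4] in general.

**Theorem 1.1** ([2, 4]). *If $C$ is bounded, $T$ is nonexpansive and $\alpha_n\in(0,1)$, then the sequence (1.2) satisfies*
$$\|x_n-Tx_n\|\le \operatorname{diam}(C)\Big(\pi\sum_{j<n}\alpha_j(1-\alpha_j)\Big)^{-1/2}.$$

For class (2), Schu [13] studied the modified iteration
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^nx_n,\qquad n\ge0.\tag{1.3}$$
Saluja [12] combined growing powers with the cyclic algorithm of Acedo and Xu [1]. For mappings $T_0,\dots,T_{N-1}$, the resulting scheme is
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)S_nx_n,\qquad S_{sN+i}=T_i^s\quad(s\ge0,\ 0\le i<N).\tag{1.4}$$

**Theorem 1.2** ([12]). *Let $T_0,\dots,T_{N-1}$ belong to class (3), with $\sum r_n<\infty$ and a common fixed point, and let each $I-T_i$ be demiclosed at zero. If $k+\epsilon<\alpha_n<1-\epsilon$ for some $\epsilon>0$, then the sequence (1.4) converges weakly to a common fixed point.*

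The main step in theorems of this kind is *asymptotic regularity*, that is, $\|x_n-T_ix_n\|\to0$. The map applied in (1.3) changes at every step, and the monotonicity of the residuals available for (1.2) is lost. Kohlenbach and Lambov [7] and Kohlenbach and Leuştean [8] gave quantitative results for (1.3) in uniformly convex normed and hyperbolic spaces. Their bounds are of metastability type: they locate some block of iterates with small residuals, but do not control all later iterates. We know of no earlier uniform rate for the $n$th iterate of (1.3), even when $T$ is nonexpansive and $\alpha_n=1/2$.

In this paper we ask how much of Theorem 1.1 survives for (1.3) and (1.4). We work under the following assumption.

**(A)** The mappings $T_0,\dots,T_{N-1}\colon C\to C$ satisfy (1.1) with $\sigma=\sum r_n<\infty$ and have a common fixed point $p$. The sequence $\{x_n\}$ is given by (1.4), with $x_0\in C$ and $0<\epsilon\le\alpha_n\le1-\epsilon$.

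For $N=1$ and $\sup\alpha_n-\inf\alpha_n\le1/2$, we recover the order $n^{-1/2}$, simultaneously for all powers of $T$ up to the $n$th (Theorem 2.1). For commuting mappings, (A) alone gives a polynomial rate (Theorem 2.2). For noncommuting mappings there is no rate at all (Theorem 2.3), so Theorem 1.2 admits no rate of asymptotic regularity for any $k$. Our upper bounds concern the case $k=0$ only.

We write
$$\lambda_n=1-\alpha_n,\qquad d_n=\|x_n-S_nx_n\|,\qquad R=\|x_0-p\|.$$
Then $\alpha_n\lambda_n\ge\epsilon/2$, and for every $y\in H$,
$$\|x_{n+1}-y\|^2=\alpha_n\|x_n-y\|^2+\lambda_n\|S_nx_n-y\|^2-\alpha_n\lambda_nd_n^2.\tag{1.5}$$

Three lemmas will be used. The first records the standard argument (compare [12]).

**Lemma 1.3.** *Under (A),*
$$\sum_{n\ge0}d_n^2\le\frac{2e^{2N\sigma}}{\epsilon}R^2,\qquad \|x_n-T_ix_n\|\le(2+\sigma)^2\sum_{j=n}^{n+2N-1}d_j .$$

*Proof.* By (1.5), for $n=sN+i$ we have
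$$\|x_{n+1}-p\|^2+\tfrac\epsilon2d_n^2\le(1+r_s)^2\|x_n-p\|^2.$$
Iterating gives the first bound.

All powers of the $T_i$ are $L$-Lipschitzian with $L=1+\sigma$. Hence, for $j\ge n$,
$$\|x_n-S_jx_n\|\le(1+L)\|x_n-x_j\|+d_j\le(1+L)(d_n+\dots+d_j).$$
Choose $j\equiv i \pmod N$ with $n\le j<n+N$. Since $S_{j+N}=T_iS_j$, we get $\|x_n-T_ix_n\|\le\|x_n-S_{j+N}x_n\|+L\|x_n-S_jx_n\|$. The second bound follows. □

The next lemma says that a random product of the $S_i$ reveals little about whether its last factor was applied.

**Lemma 1.4.** *Assume (A), and let the $T_i$ commute. Let $0\le m\le j$, and let $\xi_m,\dots,\xi_j$ be independent $\{0,1\}$-valued random variables with $\mathbb E\xi_i=\lambda_i$. For $y\in C$, put $Y=S_j^{\xi_j}\cdots S_m^{\xi_m}y$. Then every $f\colon C\to\mathbb R$ satisfies*
$$\big|\mathbb E[(\xi_j-\lambda_j)f(Y)]\big|^2\le\frac{10N\alpha_j\lambda_j}{\epsilon^3(j-m+1)}\,\mathbb E[f(Y)^2].$$

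*Proof.* Let $q=\lfloor (j-m)/(5N)\rfloor$. If $q=0$, the Cauchy–Schwarz inequality suffices. Suppose $q\ge1$, so that $j-m+1\le10Nq$. For $u=q+1,\dots,2q$, put
$$a=j-Nu,\qquad b=j-N(u+q),\qquad c=j-N(2u+q).$$
These $3q$ indices are distinct, lie in $[m,j)$, and are congruent to $j$ modulo $N$. As $a+b=c+j$, we have $S_aS_b=S_cS_j$. By commutativity, $Y$ therefore has the same conditional law given either of the events
$$A_u=\{\xi_a=\xi_b=0,\ \xi_c=\xi_j=1\},\qquad B_u=\{\xi_a=\xi_b=1,\ \xi_c=\xi_j=0\}.$$
Consequently the variable
$$\zeta_u=\alpha_j\lambda_j\Big(\frac{\mathbf 1_{A_u}}{\mathbb P(A_u)}-\frac{\mathbf 1_{B_u}}{\mathbb P(B_u)}\Big)$$
satisfies $\mathbb E[\zeta_uf(Y)]=0$. Direct computation gives $\mathbb E[\zeta_u\mid\xi_j]=\xi_j-\lambda_j$ and $\mathbb E\zeta_u^2\le\alpha_j\lambda_j\epsilon^{-3}$.

The $\zeta_u$ are conditionally independent given $\xi_j$. Their average $\bar\zeta$ thus satisfies
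$$\mathbb E(\xi_j-\lambda_j-\bar\zeta)^2\le\frac{\alpha_j\lambda_j}{\epsilon^3q}.$$
Now apply the Cauchy–Schwarz inequality to $\mathbb E[(\xi_j-\lambda_j-\bar\zeta)f(Y)]$. □

The last lemma is a self-improvement of a reverse Hölder inequality, in the spirit of Gehring [5].

**Lemma 1.5.** *Let $A\ge1$ and $b_1,\dots,b_h\ge0$. Suppose that*
$$\sum_{i=1}^lb_i^2\le A\Big(\sum_{i=1}^l\frac{b_i}{\sqrt{l+1-i}}\Big)^2\qquad(1\le l\le h).$$
*Then $b_1^2\le2h^{-\delta}\sum_{i=1}^hb_i^2$, where $\delta=1/(32A)$.*

*Proof.* Since $\sum_{i\le l}(i(l+1-i))^{-1/2}\le4$, the Cauchy–Schwarz inequality yields
$$\sum_{i\le l}b_i^2\le4A\sum_{i\le l}b_i^2\sqrt{\frac i{l+1-i}}.$$
Multiply by $l^{-1-\delta}$ and sum over $l\le h$. On the left, the coefficient of $b_i^2$ is at least $(i^{-\delta}-h^{-\delta})/\delta$. On the right, writing $u=l+1-i$, it is at most
$$4Ai^{1/2-\delta}\Big(\frac1i\sum_{u\le i}u^{-1/2}+\sum_{u>i}u^{-3/2}\Big)\le16Ai^{-\delta}.$$
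So $W=\sum b_i^2i^{-\delta}$ satisfies $W-h^{-\delta}\sum b_i^2\le W/2$. Finally, $b_1^2\le W$. □

## 2. MAIN RESULTS

**Theorem 2.1.** *Assume (A) with $N=1$ and $T=T_0$, and suppose that $\sup\alpha_n-\inf\alpha_n\le1/2$. There is a constant $K$, depending only on $\epsilon$ and $\sigma$, such that the sequence (1.3) satisfies*
$$\max_{1\le z\le n}\|x_n-T^zx_n\|\le\frac{K\|x_0-p\|}{\sqrt n}\qquad(n\ge1).\tag{2.1}$$
*The order is optimal: for each $n\geq1$ there is a rotation $T$ of the plane about $p$ for which $\|x_n-T^nx_n\|\ge\|x_0-p\|/(2\sqrt n)$.*

The idea is easiest to see when $\sigma=0$ and $\alpha_n=1/2$. Let $A,B$ be commuting nonexpansive mappings, and put $x'=(x+ABx)/2$. Square and add the inequalities $\|ABx-Ax'\|\le\|Bx-x'\|$ and $\|ABx-Bx'\|\le\|Ax-x'\|$. Since $I-A$ and $I-B$ are monotone, the result implies
$$\|x'-Ax'\|^2+\|x'-Bx'\|^2\le\|x-Ax\|^2+\|x-Bx\|^2.$$
Taking $A=T^z$ and $B=T^{n-z}$ shows that $\sum_{z\le n}\|x_n-T^zx_n\|^2$ grows by at most $d_{n+1}^2$ when $n$ increases by one. This sum is therefore bounded. In the general case, weights absorb the $r_n$, and a randomly chosen earlier iterate handles the other control sequences.

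*Proof.* The letter $K$ denotes constants depending only on $\epsilon$ and $\sigma$. Put $u_t=T^tx_t-x_t$, so that $d_t=\|u_t\|$, $d_0=0$ and $x_1=x_0$.

*Step 1. Weights.* Let $q_z=(1+r_z)^2-1$ and $\vartheta=\sqrt{1-\epsilon}$. For integers $y\ge0$, define
$$\tau_y=\vartheta^y+\sum_{j=0}^y\vartheta^{y-j}q_j,\qquad f(y)=\prod_{j>y}(1+3\tau_j).$$
Then $\tau_y\ge\max(q_y,\vartheta^y)$, $\tau_{y+1}\ge\vartheta\tau_y$, $\sum\tau_y\le K$ and $1\le f\le K$.

Set $\omega_t(z)=f(z)f(t-z)$ for $0\le z\le t$, and $\omega_t(z)=0$ for $z>t$. We have
$$\omega_{t-1}(z)=(1+3\tau_{t-z})\,\omega_t(z)\qquad(0\le z<t).\tag{2.2}$$
With $q_y=0$ for $y<0$, we also have
$$|\omega_i(z)-\omega_t(z)|+\omega_i(z)q_{i-z}\le K\vartheta^{i-t}\tau_{t-z}\qquad(0\le i,z\le t).\tag{2.3}$$
For $z\le i$, this follows from $\tau_y\le\vartheta^{y-(t-z)}\tau_{t-z}$, which holds for $y\le t-z$. For $z>i$, it follows from $\tau_{t-z}\ge\vartheta^{t-i}$.

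For $x\in C$, define
$$G_i(x)=\sum_{z=0}^i\omega_i(z)\Big[(1+q_{i-z})\|T^zx_i-x\|^2-\|T^ix_i-T^zx\|^2\Big].$$
Since $\omega_i(z)=\omega_i(i-z)$ and $\|T^ix_i-T^{i-z}x\|^2\le(1+q_{i-z})\|T^zx_i-x\|^2$, we have $G_i\ge0$.

*Step 2. A random earlier index.* Let $\kappa=\inf\alpha_t$. By hypothesis, $1/2\le\lambda_t+\kappa\le1$. Thus $\mu_t=\lambda_t/(\lambda_t+\kappa)<1$ satisfies $\lambda_t\le\mu_t\le2\lambda_t$.

Put $J_0=0$. For $t\geq1$, independently of the past, let $J_t=t$ with probability $\mu_t$, and let $J_t=J_{t-1}$ otherwise. Then $\mathbb P(J_t=i)\le\vartheta^{2(t-i)}$. Define
$$b_0=0,\qquad b_t=(1-\mu_t)b_{t-1}+\mu_td_t,\qquad D_t=\sum_{j\le t}\vartheta^{t-j}d_j .$$
Then $b_t\le D_t$ and $d_t\le D_t$, and $\sum D_t^2\le KR^2$ by Lemma 1.3.

The vector $\zeta_t=\mathbb E[T^{J_t}x_{J_t}]-x_{t+1}$ and the number $\rho_t=\mathbb E\|x_t-x_{J_t}\|$ vanish at $t=0$, and they satisfy
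$$\zeta_t=(1-\mu_t)\zeta_{t-1}+(\mu_t-\lambda_t)u_t,\qquad \rho_t\le(1-\mu_t)(\rho_{t-1}+\lambda_{t-1}d_{t-1}).$$
As $\mu_t\ge\lambda_t$, induction gives
$$\|\zeta_t\|+\rho_t\le b_t-\lambda_td_t.\tag{2.4}$$
Moreover $\lambda_t(b_t-d_t)=\kappa(b_{t-1}-b_t)$, whence
$$2\lambda_td_t(b_t-d_t)\le2\lambda_tb_t(b_t-d_t)\le\kappa(b_{t-1}^2-b_t^2).\tag{2.5}$$

*Step 3. A Lyapunov function.* Put
$$\Lambda_t(x)=\sum_{z=0}^t\omega_t(z)\|x-T^zx\|^2+\mathbb E\,G_{J_t}(x),$$
so that $\Lambda_0=0$. Fix $t\ge1$ and write
$$a_z=T^zx_t-x_t,\qquad V=\sum_{z=0}^t\omega_t(z)\tau_{t-z}\|a_z\|^2.$$

We first change the index of $\Lambda$. From (2.2), $G_i\ge0$ and $\mu_t\le2\lambda_t$, we get
$$\Lambda_t(x_t)-\Lambda_{t-1}(x_t)\le Kd_t^2-3V+2\lambda_tG_t(x_t).$$
Since $T^tx_t-T^zx_t=u_t-a_z$ and $q_y\le\tau_y$, it follows that
$$\Lambda_t(x_t)-\Lambda_{t-1}(x_t)\le Kd_t^2-V+\sum_{z=0}^t\omega_t(z)\big(4\lambda_t\langle u_t,a_z\rangle-2\lambda_td_t^2\big).\tag{2.6}$$

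We next change the argument from $x_t$ to $x_{t+1}=x_t+\lambda_tu_t$. Let
$$h_{i,z}(x)=\|x-T^zx\|^2+\|T^zx_i-x\|^2-\|T^ix_i-T^zx\|^2.$$
Expanding the squares gives
$$\begin{aligned}h_{i,z}(x_{t+1})-h_{i,z}(x_t)={}&2\langle T^ix_i-x_{t+1},\,T^zx_{t+1}-T^zx_t\rangle+2\lambda_t\langle u_t,\,T^zx_t-T^zx_i\rangle\\&-4\lambda_t\langle u_t,a_z\rangle+2\lambda_t^2d_t^2 .\end{aligned}$$
For $i=J_t$, the expectation of the first two terms is at most $2(1+r_z)\lambda_td_t(\|\zeta_t\|+\rho_t)$. By (2.4),
$$\mathbb E\big[h_{J_t,z}(x_{t+1})-h_{J_t,z}(x_t)\big]\le2\lambda_td_tb_t-4\lambda_t\langle u_t,a_z\rangle+2r_zD_t^2.\tag{2.7}$$

The remainder $\Lambda_t(x)-\sum_z\omega_t(z)\mathbb E h_{J_t,z}(x)$ is a linear combination of the squares $\|T^zx_i-x\|^2$ and $\|T^ix_i-T^zx\|^2$, with $0\le i,z\le t$. By (2.3) and the bound on $\mathbb P(J_t=i)$, their coefficients are at most $K\vartheta^{t-i}\tau_{t-z}$ in absolute value. At $x=x_t$, both vectors have norm at most $\|a_z\|+K\sum_{j=i}^td_j$. Each moves by at most $Kd_t$ when $x_t$ is replaced by $x_{t+1}$. So the remainder changes by at most
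$$Kd_t\sum_{z=0}^t\tau_{t-z}(\|a_z\|+D_t)\le V+KD_t^2,\tag{2.8}$$
where we used Young's inequality and $\omega_t(z)\ge1$.

Let $\Omega_t=\sum_z\omega_t(z)$. When (2.6)–(2.8) are combined, the terms $V$ and $\langle u_t,a_z\rangle$ cancel. With (2.5), we obtain
$$\Lambda_t(x_{t+1})-\Lambda_{t-1}(x_t)\le\kappa\Omega_t(b_{t-1}^2-b_t^2)+KD_t^2.$$
By (2.2), $\Omega_{t+1}-\Omega_t\le\omega_{t+1}(t+1)\le K$. Summation by parts now gives $\Lambda_{n-1}(x_n)\le KR^2$. Using $G_i\ge0$ and $d_n^2\le KR^2$, we conclude that
$$\sum_{z=0}^n\|x_n-T^zx_n\|^2\le KR^2.\tag{2.9}$$

*Step 4. From the sum to each power.* Put $g(z)=\|x_n-T^zx_n\|$ and $L=1+\sigma$. Then
$$g(z)\le g(z+y)+Lg(y)\quad(0\le y\le n-z),\qquad g(z)\le g(y)+Lg(z-y)\quad(0\le y\le z).$$
One of these ranges contains at least $n/2$ values of $y$. Averaging over that range, and applying the Cauchy–Schwarz inequality and (2.9), proves (2.1).

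*Step 5. Optimality.* Let $T$ be the rotation through the angle $n^{-3/2}$, with $p=0$ and $\|x_0\|=1$. By (1.5),
$$\|x_n\|^2\ge1-\tfrac14\sum_{j<n}j^2n^{-3}\ge\tfrac{11}{12}.$$
Hence $\|x_n-T^nx_n\|=2\sin\big(\tfrac1{2\sqrt n}\big)\|x_n\|\ge\tfrac1{2\sqrt n}$. □

Our second theorem allows several mappings and every control sequence admitted by (A). Its proof compares the iteration with randomly composed powers. This device goes back to Chernoff's $\sqrt n$-lemma [3] and its nonlinear version [10], and random walks also underlie [4].

**Theorem 2.2.** *Assume (A), and suppose that $T_0,\dots,T_{N-1}$ commute. Put $\gamma=\epsilon^4/(4096N)$. There is a constant $K$, depending only on $N$, $\epsilon$ and $\sigma$, such that*
$$\max_{0\le i<N}\|x_n-T_ix_n\|\le\frac{K\|x_0-p\|}{(n+1)^{\gamma}}\qquad(n\ge0).$$

*Proof.* Factor $T_i^s=T_i^uT_i^{s-u}$ and average the logarithms of the Lipschitz bounds over $0\le u\le s$. This shows that $T_i^s$ is $e^{2\sigma/(s+1)}$-Lipschitzian. Thus $S_j$ is $L_j$-Lipschitzian with $L_j=e^{2N\sigma/(j+1)}$.

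Fix $n$, let $h=\lceil(n+1)/(2+8N\sigma)\rceil$, and take an integer $m$ with $n-h<m\le n$. Then $m+1>(n+1)/2$, and hence
$$\prod_{j=m+1}^nL_j^2\le e.\tag{2.10}$$

With $\xi_j$ as in Lemma 1.4, define
$$Y_m=x_m,\qquad Y_{j+1}=S_j^{\xi_j}Y_j,\qquad \Delta_j=\mathbb E\|x_j-Y_j\|^2.$$
For a fixed $j\ge m$, put
$$f(y)=\|S_jx_j-y\|^2-\|x_j-y\|^2,\qquad Z=\|S_j^{\xi_j}x_j-Y_{j+1}\|\le L_j\|x_j-Y_j\|.$$
Since $Z^2=\|x_j-Y_{j+1}\|^2+\xi_jf(Y_{j+1})$, formula (1.5) becomes
$$\|x_{j+1}-Y_{j+1}\|^2+\alpha_j\lambda_jd_j^2=Z^2-(\xi_j-\lambda_j)f(Y_{j+1}).$$
The triangle inequality gives $|f(Y_{j+1})|\le d_j(2Z+d_j)$. Set $c_j=\big(5N/(\epsilon^3(j-m+1))\big)^{1/2}$. Lemma 1.4 yields
$$\Delta_{j+1}+\alpha_j\lambda_jd_j^2\le L_j^2\Delta_j+\sqrt{2\alpha_j\lambda_j}\;c_jd_j\big(2L_j\sqrt{\Delta_j}+d_j\big).$$
The number $\sqrt{2\alpha_j\lambda_j}\,c_j$ is at most $c_j$, and also at most $\frac12\alpha_j\lambda_j+c_j^2$. Therefore
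$$\Delta_{j+1}+\frac\epsilon4d_j^2\le\big(L_j\sqrt{\Delta_j}+c_jd_j\big)^2.$$

It follows that $E_j=\Delta_j+\frac\epsilon4\sum_{i=m}^{j-1}d_i^2$ satisfies $E_m=0$ and $\sqrt{E_{j+1}}\le L_j\sqrt{E_j}+c_jd_j$. By (2.10) and $20e<64$,
$$\sum_{j=m}^nd_j^2\le\frac{64N}{\epsilon^4}\Big(\sum_{j=m}^n\frac{d_j}{\sqrt{j-m+1}}\Big)^2\qquad(n-h<m\le n).$$
This is the hypothesis of Lemma 1.5 for $b_i=d_{n+1-i}$, with $\delta=2\gamma$. Hence $d_n^2\le2h^{-2\gamma}\sum_jd_j^2$. The two estimates of Lemma 1.3 finish the proof. □

By Lemma 1.3, the residuals are always square-summable. Without commutativity, nothing more is true of their size at the ends of the cycles.

**Theorem 2.3.** *Let $N\ge2$ and $\alpha\in(0,1)$. There are surjective linear isometries $T_0,\dots,T_{N-1}$ of a separable Hilbert space and a constant $K$ with the following property. For every nonnegative square-summable sequence $\{c_n\}_{n\ge0}$ there is $x_0$, with $\|x_0\|^2\le K\sum c_n^2$, such that the sequence (1.4) with $\alpha_n\equiv\alpha$ satisfies*
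$$\|x_{nN}-T_1x_{nN}\|\ge c_n\qquad\text{for all }n\ge0.$$

*Proof.* We use complex spaces, regarded as real ones. Put $\lambda=1-\alpha$ and $T_i=I$ for $i\ge2$. Then $x_{nN}=\Pi_nx_0$, where $\Pi_0=I$ and
$$\Pi_n=B_{n-1}\cdots B_0,\qquad B_s=(\alpha I+\lambda T_1^s)(\alpha I+\lambda T_0^s).$$
It suffices to find, for each $n$, a pair of unitary operators on a separable space such that
$$\|(I-T_1)\Pi_n\|\ge c,\tag{2.11}$$
with $c>0$ independent of $n$. Indeed, in the $n$th space choose $y_n$ with $\|y_n\|\le2/c$ and $\|(I-T_1)\Pi_ny_n\|\ge1$. Then take the direct sum of the pairs, and $x_0=(c_ny_n)_{n\geq0}$.

Any finite set of values of $n$ is covered by $T_0=I$ and an irrational rotation $T_1$ of $\mathbb C$. So let $n$ be large. We work in $L^2(\mathbb R)$ and arrange that the adjoint iteration carries a bump along the line at a decreasing speed.

Fix $w\in C_c^\infty(0,1)$ with $w\ge0$ and $\int w=1$. Fix also a smooth nondecreasing function $\chi$ on $[0,\infty)$ such that $\chi(y)=y$ on $[0,1]$, $\chi(y)\le y$ everywhere, and $\chi$ is constant on $[2,\infty)$. Constants in $O(\cdot)$ depend only on $\alpha$, $w$ and $\chi$.

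*Step 1. The speed.* Let $\eta>0$ be small; it will be fixed independently of $n$. Put $M=\eta^{-8}$, $P=\eta\sqrt n$ and $m=\lceil2P\rceil$, and assume $P\ge3M$. For real $t\ge0$, let
$$u=t+M,\qquad y=P\chi(u/P),\qquad v(t)=\big(y^{3/4}+\eta^2y^2/P\big)^{-1}.$$
The function $v\le1$ is nonincreasing. For $t\ge2P$ it equals a constant $v_\infty\le\eta^{-3}n^{-1/2}$. Since $\min(u,P)\le y\le\min(u,2P)$, we have
$$|v^{(j)}|=O(v/u^j)\quad(j=1,2,3),\qquad uv\ge\frac1{3\eta^2}\geq 1.\tag{2.12}$$
For $t\le m$, we also have $v^2=O(u^{-3/2})$ and $1/(u^2v)\le u^{-5/4}+\eta^2/P$. Thus
$$\sum_{t=1}^m\Big(v^2+\frac1{u^2v}+\frac tn\Big)=O(\eta^2).\tag{2.13}$$

*Step 2. The operators.* Put $\phi(t)=\int_0^tv$, and define functions $a,b$ on $[0,\infty)$ by
$$a(\phi(t))=v(t)-tv'(t),\qquad b(\phi(t))=v'(t).$$
For $t\le M+2$ we have $y=u$, so $-v'\ge\frac34v^2u^{-1/4}\ge\frac34u^{-9/4}$. We can therefore extend $a$ and $b$ smoothly to $\mathbb R$, constant near $-\infty$, so that
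$$b\le-\mu\ \text{ on }(-\infty,\phi(M+2)],\qquad \mu=\tfrac12(2M+2)^{-9/4}.\tag{2.14}$$

For $f=a$ or $f=b$, let $\Phi_h$ be the flow of the vector field $f$. The formula $U_f(h)g=(g\circ\Phi_{-h})\sqrt{\Phi_{-h}'}$ defines a unitary group, which moves supports along the flow. Write $D_fg=fg'+\frac12f'g$. For $g\in C_c^\infty(\mathbb R)$, Taylor's formula gives
$$\|U_f(h)g-g\|\le|h|\,\|D_fg\|,\qquad\|U_f(h)g-g+hD_fg\|\le\tfrac12h^2\|D_f^2g\|.\tag{2.15}$$

Let $T_0=U_a(-1/(\lambda n))$ and $V=U_b(1/\lambda)$. Using the spectral theorem, define $T_1=\rho(V)$, where $\rho$ is a Borel map sending each point of the unit circle to a nearest $n$th root of unity. Then $T_1$ is unitary, $T_1^n=I$, and $\|T_1^t-V^t\|\le\pi t/n$ for integers $t\geq0$. Moreover, $T_1$ fixes every vector fixed by $V$. Since $(T_1^*)^{n-t}=T_1^t$, we have
$$\Pi_n^*=Q_n\cdots Q_1,\qquad Q_t=B_{n-t}^*=\Big(\alpha I+\lambda U_a\Big(\frac{1-t/n}\lambda\Big)\Big)(\alpha I+\lambda T_1^t).$$

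*Step 3. The first $m$ factors.* Put $w_t=w(\cdot-\phi(t))$. Fix $1\le t\le m$, and write $u,v$ for their values at $t$. By (2.12), $v(\tau)$ is comparable to $v$ for $t\le\tau\le t+u$. For small $\eta$, it follows that each point of $\operatorname{supp}w_t$ has the form $\phi(\tau)$, with $0\le\tau-t\le u$ and $\tau-t=O(1/v)$.

At such a point, $b'=v''(\tau)/v(\tau)$ and $a'=-\tau b'$. Hence, by (2.12),
$$a,\ tb=O(v),\qquad a',\ tb'=O(1/u),\qquad a'',\ tb''=O(1/(u^2v)).$$
All six quantities are $O(v)$, because $uv\ge1$. Applying (2.15), we obtain, in norm,
$$Q_tw_t=w_t-D_{a+tb}w_t+O(v^2+t/n).$$

At the same points,
$$a+tb=v(\tau)+(t-\tau)v'(\tau)=v+O\Big(\frac1{u^2v}\Big),\qquad (a+tb)'=\frac{(t-\tau)v''(\tau)}{v(\tau)}=O\Big(\frac1{u^2v}\Big).$$
Also $w_{t+1}=w_t-vw_t'+O(v^2)$. So $\|Q_tw_t-w_{t+1}\|$ is bounded by a constant times the $t$th term of (2.13). As $\|Q_t\|\le1$,
$$\|Q_m\cdots Q_1w_1-w_{m+1}\|=O(\eta^2).\tag{2.16}$$

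*Step 4. The remaining factors.* The support of $w_{m+1}$ lies in $[\phi(2P),\infty)$, where $b=0$ and $a=v_\infty$. On functions supported there, $T_1$ is the identity, and for $h\ge0$ the operator $U_a(h)$ is translation to the right by $hv_\infty$. Hence
$$Q_n\cdots Q_{m+1}w_{m+1}=\mathbb E\,w_{m+1}(\cdot-X),\qquad X=\frac{v_\infty}\lambda\sum_{t=m+1}^n\Big(1-\frac tn\Big)\xi_t,$$
where the $\xi_t$ are independent Bernoulli variables of mean $\lambda$.

We have $\operatorname{Var}X\le\eta^{-6}/\lambda$. By Chebyshev's inequality, the nonnegative function above has integral at least $3/4$ over an interval of length $O(\eta^{-3})$. Its norm is thus at least $c'\eta^{3/2}$, where $c'>0$ depends only on $\alpha$.

We now fix $\eta$ so small that the error in (2.16) is at most $\frac12c'\eta^{3/2}$. With $\theta=\frac14c'\eta^{3/2}$, this gives $\|\Pi_n^*w_1\|\ge2\theta$ for all large $n$.

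*Step 5. The residual.* By Step 3, $\operatorname{supp}w_1\subset[0,\phi(M+2)]$. By (2.14), $V^jw_1$ is therefore orthogonal to $w_1$ for $j\ge1/\mu$. Choose an integer $J$, independent of $n$, so large that
$$\Big\|\frac1J\sum_{j=0}^{J-1}V^jw_1\Big\|^2\le\frac{(1+2/\mu)\|w\|^2}J\le\frac{\theta^2}4.$$
For large $n$, the vector $\bar w=J^{-1}\sum_{j=0}^{J-1}T_1^jw_1$ then has norm at most $\theta$.

Since $I-T_1^j=-(I-T_1^*)(T_1+\dots+T_1^j)$, we can write $w_1-\bar w=(I-T_1^*)g$ with $\|g\|\le J\|w\|$. Thus $\|\Pi_n^*(I-T_1^*)g\|\ge\theta$. Taking adjoints proves (2.11) for all large $n$, with $c=\theta/(J\|w\|)$. □

**Corollary 2.4.** *Take the isometries and the control sequence of Theorem 2.3. For every sequence of positive numbers $\delta_n\to0$, there is $x_0$ such that $\limsup_n\|x_n-T_1x_n\|/\delta_n=\infty$.*

*Proof.* Choose $n_1<n_2<\cdots$ with $\delta_{n_jN}\le4^{-j}$. Apply Theorem 2.3 with $c_{n_j}=2^{-j}$, and $c_n=0$ for all other $n$. □

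**Remark 2.5.** Theorem 2.1 is the counterpart of Theorem 1.1 for Schu's iteration in Hilbert spaces. Its restriction on the oscillation holds if $\alpha_n$ is constant, if all $\alpha_n$ lie on one side of $1/2$, or if $\epsilon\ge1/4$. The constant depends on $\{r_n\}$ only through its sum, however slowly the series converges.

**Remark 2.6.** The proofs of Lemma 1.3 and Theorem 2.2 use only the triangle inequality and the relation "$\le$" in (1.5). They therefore hold unchanged in CAT(0) spaces. Under (A), this strengthens the metastability bounds of [7, 8] to a polynomial rate, in Hilbert spaces and in CAT(0) spaces.

**Remark 2.7.** The growing powers are responsible for Theorem 2.3. Take nonexpansive mappings with a common fixed point, take $\alpha_n\equiv\alpha$, and put $S_{sN+i}=T_i$ as in [1]. Then $\|x_{n+N}-x_n\|$ is nonincreasing and square-summable. Moreover, (1.5) gives
$$\alpha(1-\alpha)d_n^2\le2R\|x_{n+N}-x_n\|.$$
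Hence the residuals are $O(n^{-1/4})$. This is the argument of Reich and Zalas [11] for cyclic projections.

**Remark 2.8.** We do not know whether Theorems 2.1 and 2.2 hold for class (3) with $k>0$, or what the best exponent in Theorem 2.2 is. The optimality in Theorem 2.1 concerns the maximum in (2.1) and the residual $\|x_n-T^nx_n\|$. We do not claim it for $\|x_n-Tx_n\|$ alone.
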